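# How tight is the union bound in sample compression? A converse and an asymptotic Šidák correction

Claude

*Autonomous unpublished manuscript*

**Abstract** The data compression risk bound of Laviolette, Marchand, Shah and Shanian divides a failure probability $\delta$ among compression sets and messages by the union bound. We study how much this step loses. First, consider any risk bound that holds for all reconstruction functions, depends only on the compression size, the message and the number of errors, and is nondecreasing in the last of these. At every sample size, such a bound is at least as large as theirs, for some prior, with $\delta$ replaced by $\ln\frac1{1-\delta}$. Second, we prove that this replacement is asymptotically valid for risk guarantees below $1/2$, however the classifiers depend on one another. This requires description lengths that are large compared with one plus the largest compression size, and small compared with the sample size. The proof rests on a new correlation inequality for rare binomial tails. Third, for $m$ examples and at most $m^{1/3}$ balls, the set covering machine attains the worst case asymptotically, in a metric space where its margin is half the diameter.

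**Keywords** Sample compression · Risk bounds · Lower bounds · Šidák correction · Set covering machine

## 1 Introduction

Sample compression bounds (Littlestone and Warmuth 1986; Floyd and Warmuth 1995) are evaluated numerically and used to select models, so their constants matter. A particularly sharp one is Theorem 1 of Laviolette et al. (2010), which we call the *LMSS bound*. It gives a prior weight to each pair formed by a compression set and a message, and inverts an exact binomial tail for the corresponding classifier. Their margin-sparsity bound for the set covering machine (SCM) with coded radii is a special case.

After proving the theorem, those authors observe that two of the three inequalities in the proof leave no room for improvement. The third is a union bound, about whose tightness they make no claim. One might expect it to lose a great deal, since the compression sets overlap and all the classifiers are tested on nearly the same examples. *How much could be gained by replacing the union bound with the best possible argument?*

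The answer is governed by the number

$$\lambda_\delta\overset{\text{def}}{=}\ln\frac{1}{1-\delta}.$$

We show that no bound which uses only the compression size, the message and the error count, is monotone in that count, and holds for all reconstruction functions can gain more than the replacement of $\delta$ by $\lambda_\delta$. At $\delta=0.05$ this is less than $0.026$ nats of description length in total.

Our main result is that this limit is asymptotically reached for guarantees below $1/2$, under a condition on the description lengths. For instance, take compression sets of a given size $1\le d=o(m)$, at most $e^{o(m)}$ messages, and uniform priors. Then the worst-case probability that the LMSS bound issues a false guarantee below $1/2$ converges to exactly $1-e^{-\delta}$. For $d\le m^{1/3}$, conjunctions of $d$ data-dependent balls with one fixed radius already attain this limit.

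The closest earlier work is the tightness theorem of Langford (2005) for the Occam's razor bound, where there is no compression set. It uses classifiers with independent errors and leaves a gap of order $\delta^2$. Our converse extends his idea to compression sets. Hanneke and Kontorovich (2019) determined the worst-case rate of agnostic compression schemes up to constant factors. Paccagnan and Tirlea (2026) proved tightness of the bounds for *preferent* compression schemes, which satisfy a stability condition and obey different bounds (Campi and Garatti 2023).

The harder direction is to show that dependent classifiers cannot be appreciably worse than independent ones. The passage from $\delta$ to $\lambda_\delta$ is the limiting form of the correction of Šidák (1967), who justified it for two-sided Gaussian tests. For one-sided tests, the classical justifications need positive dependence (Harris 1960; Slepian 1962), whereas error counts on a sample of fixed size can be negatively correlated. Gaussian approximations (Chernozhukov et al. 2017) also do not cover all families of size $e^{o(m)}$. To our knowledge, our upper bound is new even without compression sets.

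### 1.1 Organization

Section 2 fixes the notation and proves the converse. Section 3 proves the correlation inequality, which Sect. 4 turns into a risk bound. Section 5 treats the SCM. Section 6 gives examples in which the correction fails, and Sect. 7 concludes. The estimates for a single binomial tail are proved in Appendix A.

## 2 A converse to the data compression risk bound

Let $Z_1,\dots,Z_m$ be independent examples from a distribution $D$ on $\mathcal X\times\{0,1\}$, and let $R(h)$ denote the risk of a classifier $h$. A *description* is a pair $\alpha=(\mathbf i,\sigma)$, where $\mathbf i$ is a proper subset of $\{1,\dots,m\}$ and $\sigma$ belongs to a countable set of messages. A reconstruction function $\mathcal R$ produces the classifier $h_\alpha=\mathcal R(\sigma,Z_{\mathbf i})$. We write $K_\alpha$ for its number of errors on the other $n_\alpha=m-|\mathbf i|$ examples. All functions are assumed measurable.

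The *weight* of $\alpha$ is $w_\alpha=P_{\mathcal I}(\mathbf i)P_{\mathcal M(Z_{\mathbf i})}(\sigma)$. Both priors have total mass at most one, and the prior on messages may depend on the compression set. For $a\in[0,1]$, put

$$\mathrm{Bin}(k,n,r)=\sum_{j=0}^k\binom nj r^j(1-r)^{n-j},\qquad \overline{\mathrm{Bin}}(k,n,a)=\sup\{r\in[0,1]:\mathrm{Bin}(k,n,r)\ge a\}.$$

Since the tail is continuous and nonincreasing in $r$,

$$r>\overline{\mathrm{Bin}}(k,n,a)\iff \mathrm{Bin}(k,n,r)<a. \tag{1}$$

The LMSS bound states that

$$\mathbf P\big\{\exists\alpha:\ R(h_\alpha)>\overline{\mathrm{Bin}}(K_\alpha,n_\alpha,\delta w_\alpha)\big\}\le\delta. \tag{2}$$

We begin by showing that overlap between compression sets need not create dependence.

**Lemma 1** *Let $\mathcal A$ be a finite set of pairs $(d,\sigma)$ with $0\le d<m$. For each pair, fix $k_{d\sigma}\in\{0,\dots,m-d\}$ and $b_{d\sigma}\in[0,1)$, and let $a_{d\sigma}=\mathrm{Bin}(k_{d\sigma},m-d,b_{d\sigma})$. For every $\eta>0$ there are a finite input space, a distribution and a reconstruction function such that, with probability at least*

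$$1-\prod_{(d,\sigma)\in\mathcal A}(1-a_{d\sigma})^{\binom md}-\eta,$$

*some $\alpha=(\mathbf i,\sigma)$ with $(|\mathbf i|,\sigma)\in\mathcal A$ has $K_\alpha\le k_{|\mathbf i|\sigma}$ and $R(h_\alpha)>b_{|\mathbf i|\sigma}$.*

*Proof* Choose numbers $r_{d\sigma}\in(b_{d\sigma},1)$. Let $D$ be uniform on $v$ points, all labeled $0$. We draw $\mathcal R$ at random. For each $(d,\sigma)\in\mathcal A$ and each set $C$ of $d$ points, the classifier $\mathcal R(\sigma,C)$ outputs $0$ on $C$. On each other point it outputs $1$ with probability $r_{d\sigma}$. All these choices are independent, and $\mathcal R$ is arbitrary on its remaining arguments.

As $v\to\infty$, the sample consists of distinct points with probability tending to one. Condition on such a sample. Different descriptions then use different random choices, so the $K_\alpha$ are independent binomial variables with parameters $m-d$ and $r_{d\sigma}$. By the law of large numbers, each of the finitely many risks $R(h_\alpha)$ tends in probability to its $r_{d\sigma}$.

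Hence the probability of the required event, averaged over $\mathcal R$, tends to

$$1-\prod_{(d,\sigma)\in\mathcal A}\big(1-\mathrm{Bin}(k_{d\sigma},m-d,r_{d\sigma})\big)^{\binom md}.$$

Take $r_{d\sigma}$ close to $b_{d\sigma}$, then $v$ large, and fix an $\mathcal R$ that does at least as well as the average. □

Call a function $B(d,\sigma,k)\in[0,1]$ a *generic bound of level $\delta$* if it is nondecreasing in $k$ and if

$$\mathbf P\{\exists\alpha=(\mathbf i,\sigma):\ R(h_\alpha)>B(|\mathbf i|,\sigma,K_\alpha)\}\le\delta$$

for every input space, distribution and reconstruction function. This definition mentions neither priors nor binomial tails, but it forces both.

**Theorem 1** *Let $m\ge1$ and $\delta\in(0,1)$. For every generic bound $B$ of level $\delta$, there are priors, with weights $w_{d\sigma}$ depending only on the compression size and the message, such that*

$$B(d,\sigma,k)\ \ge\ \overline{\mathrm{Bin}}(k,m-d,\lambda_\delta w_{d\sigma})\qquad\text{for all } d,\sigma,k.$$

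*Proof* Let $a_{d\sigma}$ be the maximum of $\mathrm{Bin}(k,m-d,B(d,\sigma,k))$ over the $k$ with $B(d,\sigma,k)<1$, and let $k_{d\sigma}$ attain it. If there is no such $k$, set $a_{d\sigma}=0$.

Apply Lemma 1 to any finite set $\mathcal A$ of pairs with $a_{d\sigma}>0$, taking $b_{d\sigma}=B(d,\sigma,k_{d\sigma})$. By monotonicity, the event in the lemma violates $B$. Therefore $\prod_{\mathcal A}(1-a_{d\sigma})^{\binom md}\ge1-\delta$. It follows that every $a_{d\sigma}$ is less than one and that

$$\sum_{d,\sigma}\binom md a_{d\sigma}\le\lambda_\delta .$$

Set $w_{d\sigma}=a_{d\sigma}/\lambda_\delta$. These weights come from the prior $P_{\mathcal I}(\mathbf i)=\sum_\sigma w_{|\mathbf i|\sigma}$ and the message prior proportional to $w_{|\mathbf i|\sigma}$.

The asserted inequality is trivial when $B(d,\sigma,k)=1$. Otherwise $\mathrm{Bin}(k,m-d,B(d,\sigma,k))\le a_{d\sigma}<1$. Thus $k<m-d$, the tail is strictly decreasing in $r$, and $\overline{\mathrm{Bin}}(k,m-d,a_{d\sigma})\le B(d,\sigma,k)$. □

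## 3 A correlation inequality for rare binomial tails

To show that $\lambda_\delta$ can be used, we must rule out classifiers whose failures avoid one another more than independent failures would. In this section the classifiers are fixed in advance.

### 3.1 A single classifier

Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables of mean $r\le1/2$, and let $A=\{\sum_j\xi_j\le k\}$ for an integer $k$. Write $p=\mathbf P(A)=e^{-L}$ and $s=r-k/n$. Define

$$p(j)=\mathbf P(A\mid\xi_1,\dots,\xi_j),\qquad g(j)=r-\mathbf P(\xi_{j+1}=1\mid A,\xi_1,\dots,\xi_j),$$

the latter for $j<n$ and $p(j)>0$. Thus $g(j)$ measures how much conditioning on $A$ lowers the probability of the next error.

**Lemma 2** *Suppose that $3\le L<\infty$.*

(a) *We have $s>0$, $\ ns^2/r\ge L/8$, and $s\le g(0)\le\min\{4s,\sqrt{L/n}\}$.*

(b) *The process $g(j)$ is a nonnegative martingale under $\mathbf P(\cdot\mid A)$. Moreover,*

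$$p(j+1)=p(j)-\Delta(j)(\xi_{j+1}-r),\qquad \Delta(j)=\frac{p(j)g(j)}{r(1-r)},$$

*with $\Delta(j)=0$ when $p(j)=0$. Also, $p(j+1)\le2p(j)$.*

(c) *With probability at least $1-p^2$, we have $g(j)\ge s/2$ for all $j\le n/128$ such that $p(j)>0$.*

(d) *For $1\le t\le n$, we have $\mathbf E\,p(n-t)^2\le2p\,e^{-tL/(32n)}$.*

The proof is in Appendix A.

### 3.2 Arbitrarily dependent classifiers

**Theorem 2** *Let $Z_1,\dots,Z_n$ be i.i.d. Let $(\xi_\alpha)$ be a countable family of $\{0,1\}$-valued functions with means $r_\alpha\le1/2$, and let $A_\alpha=\{\sum_j\xi_\alpha(Z_j)\le k_\alpha\}$ for integers $k_\alpha$. Suppose that, for some $M\ge1$ and every $\alpha$,*

$$0<p_\alpha\overset{\text{def}}{=}\mathbf P(A_\alpha)\le e^{-M^4},\qquad r_\alpha-\mathbf E[\xi_\alpha(Z_1)\mid A_\alpha]\le M^{-6}.$$

*If $\Lambda=\sum_\alpha p_\alpha$ is finite, then*

$$\mathbf P\{\text{no }A_\alpha\text{ occurs}\}\ \ge\ e^{-\Lambda}-\frac{450\,\Lambda}{\sqrt M}.$$

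As in the usual interpolation proofs of correlation inequalities, we reveal the sample gradually and follow a product of conditional probabilities. Two observations replace positive dependence. Events that are still unlikely can be handled together by convexity, whatever their correlations. And two events with a substantial negative correlation are almost never both still plausible near the end of the sample.

*Proof* By passing to a limit, we may assume that the family is finite, and also that it is nonempty. If $M<10$, the claim follows from the union bound. If $\Lambda>\sqrt M$, its right side is negative. So assume $M\ge10$ and $\Lambda\le\sqrt M$.

We use the notation of Sect. 3.1 with a subscript $\alpha$, and let $\mathcal F_j$ be the $\sigma$-field generated by $Z_1,\dots,Z_j$. We have $s_\alpha\le r_\alpha$ and $s_\alpha\le g_\alpha(0)\le M^{-6}$, so Lemma 2(a) gives $n\ge M^{10}/8$. Put

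$$t=\lceil n/M^3\rceil\le 2n/M^3,\qquad j_0=n-t\ge n/128+1.$$

**Step 1: a potential.** *Retire* $\alpha$ at the first time $j\in\{0,\dots,n-1\}$ at which one of the following holds:

- $p_\alpha(j)=0$;
- $g_\alpha(j)>Ms_\alpha$;
- $j\le n/128$ and $g_\alpha(j)<s_\alpha/2$.

The maximal inequality for nonnegative martingales and Lemma 2(a)–(c) give

$$\mathbf P\{A_\alpha\text{ occurs and }\alpha\text{ is retired}\}\le 4p_\alpha/M+p_\alpha^2\le5p_\alpha/M. \tag{3}$$

Call $\alpha$ *live* at time $j$ if it has not been retired at or before time $j$. Let $\tau_\alpha$ be the first $j\in\{j_0,\dots,n\}$ with $p_\alpha(j)\ge1/M$, or $\infty$ if there is none. A live index is *active* at time $j$ if $\tau_\alpha\le j$, and *passive* otherwise. Define

$$\Psi_j=\prod_{\beta\text{ passive}}e^{-p_\beta(j)}\prod_{\alpha\text{ active}}\big(1-p_\alpha(j)\big)\in[0,1].$$

Then $\Psi_0\ge e^{-\Lambda}$. At time $n$, the potential is the indicator that no $A_\alpha$ with $\alpha$ live occurs.

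Let $\nu$ be the first time $j$ at which more than $M^2$ indices have $\tau_\alpha\le j$, with $\nu=n$ if there is no such time. The maximal inequality gives $\mathbf P\{\tau_\alpha<\infty\}\le Mp_\alpha$, so $\mathbf P\{\nu<n\}\le\Lambda/M$ by Markov's inequality. With (3), this yields

$$\mathbf P\{\text{no }A_\alpha\text{ occurs}\}\ge\mathbf E\Psi_\nu-6\Lambda/M. \tag{4}$$

We pass from $\Psi_j$ to $\Psi_{j+1}$ in two moves. First we update the conditional probabilities while keeping each index's status from time $j$, and call the result $\widetilde\Psi_{j+1}$. Then we update the statuses.

**Step 2: changes of status.** Retiring an index cannot decrease the potential. Activating $\alpha$ decreases it by at most $p_\alpha(\tau_\alpha)^2/2$, because $e^{-x}-(1-x)\le x^2/2$ for $x\ge0$.

If $j_0<\tau_\alpha<\infty$, then $p_\alpha(\tau_\alpha)\le2/M$ by Lemma 2(b). By optional stopping and Lemma 2(d), the expected total loss from activations is therefore at most

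$$\frac12\sum_\alpha\Big(\mathbf E\,p_\alpha(j_0)^2+\frac{2p_\alpha}{M}\Big)\le\Lambda e^{-M/32}+\frac\Lambda M\le\frac{33\Lambda}{M}. \tag{5}$$

**Step 3: revealing one example.** Condition on $\mathcal F_j$, with $j<\nu$. All expectations in this step are conditional. Abbreviate $\xi_\alpha=\xi_\alpha(Z_{j+1})$ and $\Delta_\alpha=\Delta_\alpha(j)$, and put

$$y_\alpha=\Delta_\alpha(\xi_\alpha-r_\alpha),\qquad V_j=\sum_\alpha\mathbf E y_\alpha^2,\qquad c_{\alpha\beta}=\max\{0,-\mathrm{Cov}(\xi_\alpha,\xi_\beta)\}.$$

The numbers $c_{\alpha\beta}$ depend neither on $j$ nor on the past. Number the active indices $1,\dots,a$, where $a\le M^2$, and set

$$F_b=\prod_{\alpha\le b}\big(1-p_\alpha(j)+y_\alpha\big),\qquad S=\sum_{\beta\text{ passive}}p_\beta(j).$$

Since $e^x\ge1+x$ and $F_a\ge0$, we have $\widetilde\Psi_{j+1}\ge e^{-S}\big(1+\sum_{\beta\text{ passive}}y_\beta\big)F_a$. Also, $\mathbf EF_b=(1-p_b(j))\,\mathbf EF_{b-1}+\mathbf E[y_bF_{b-1}]$. Iterating this identity gives

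$$\mathbf E\widetilde\Psi_{j+1}-\Psi_j\ \ge\ e^{-S}\Big(\sum_{b=1}^a\theta_b\,\mathbf E[y_bF_{b-1}]+\sum_{\beta\text{ passive}}\mathbf E[y_\beta F_a]\Big), \tag{6}$$

where $\theta_b=\prod_{b<\alpha\le a}(1-p_\alpha(j))\in[0,1]$.

Every expectation on the right has the form $\mathbf E[y_\beta F_b]$, with $\beta$ live and outside $\{1,\dots,b\}$. Write each factor of $F_b$ as $u_\alpha+\Delta_\alpha\xi_\alpha$. Both of its possible values are probabilities, so $u_\alpha\ge0$ and $u_\alpha+\Delta_\alpha\le1$. Expanding in the variables $\xi_\alpha$ gives

$$F_b=\prod_{\alpha\le b}u_\alpha+\sum_{\alpha\le b}\theta'_\alpha\Delta_\alpha\xi_\alpha+Q,$$

where $\theta'_\alpha\in[0,1]$ and $Q$ collects the monomials of degree at least two. These monomials are nonnegative. Those containing a given pair $\alpha,\alpha'$ sum to at most $\Delta_\alpha\xi_\alpha\Delta_{\alpha'}\xi_{\alpha'}$. Hence

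$$0\le Q\le\frac12\Big(\sum_{\alpha\le b}\Delta_\alpha\xi_\alpha\Big)^2\le\frac{M^2}{2}\sum_{\alpha\le b}\Delta_\alpha^2\xi_\alpha .$$

Since $r_\alpha\le2r_\alpha(1-r_\alpha)$, we get $\mathbf EQ\le M^2V_j$.

Because $\beta$ is live, $g_\beta(j)\le Ms_\beta\le M^{-5}$, and so

$$y_\beta\ge-\Delta_\beta r_\beta=-\frac{p_\beta(j)g_\beta(j)}{1-r_\beta}\ge-2M^{-5}p_\beta(j).$$

Using $\mathbf Ey_\beta=0$ and $Q\ge0$, we obtain

$$\mathbf E[y_\beta F_b]\ge-\sum_{\alpha\le b}\Delta_\alpha\Delta_\beta c_{\alpha\beta}-2M^{-3}p_\beta(j)V_j .$$

Substitute this into (6). The active probabilities sum to at most $M^2$, and $Se^{-S}\le1$. Therefore

$$\mathbf E\widetilde\Psi_{j+1}-\Psi_j\ \ge\ -\sum_{\substack{\alpha\text{ active}\\ \beta\ne\alpha\text{ live}}}\Delta_\alpha\Delta_\beta c_{\alpha\beta}-\frac{4V_j}{M}. \tag{7}$$

**Step 4: summing the losses.** Martingale increments are orthogonal, so $\sum_j\mathbf EV_j=\sum_\alpha p_\alpha(1-p_\alpha)\le\Lambda$. The last term of (7) thus costs at most $4\Lambda/M$ in total.

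The first term vanishes for $j<j_0$. To bound it afterwards, fix $\alpha\ne\beta$ with $c_{\alpha\beta}>0$. Let $Y_j=p_\alpha(j)p_\beta(j)$ if both indices are live at time $j$, and $Y_j=0$ otherwise. Put

$$\gamma=\frac{c_{\alpha\beta}\,s_\alpha s_\beta}{r_\alpha(1-r_\alpha)\,r_\beta(1-r_\beta)}.$$

When both indices are live at time $j$, Lemma 2(b) gives

$$\mathbf E[Y_{j+1}\mid\mathcal F_j]\le Y_j-\Delta_\alpha\Delta_\beta c_{\alpha\beta},\qquad \Delta_\alpha\Delta_\beta c_{\alpha\beta}=\gamma Y_j\,\frac{g_\alpha(j)}{s_\alpha}\,\frac{g_\beta(j)}{s_\beta}.$$

In particular $Y_j$ is a supermartingale. By the retirement rules, the last expression is at most $M^2\gamma Y_j$, and it is at least $\gamma Y_j/4$ when $j\le n/128$. The lower estimate shows that $\mathbf EY_j\le p_\alpha p_\beta e^{-\gamma n/512}$ for all $j\ge j_0$. By the upper estimate, the ordered pair $(\alpha,\beta)$ costs at most

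$$tM^2\gamma e^{-\gamma n/512}p_\alpha p_\beta\le\frac2M\,\gamma n\,e^{-\gamma n/512}p_\alpha p_\beta\le\frac{400}{M}\,p_\alpha p_\beta$$

in expectation over the last $t$ steps. All pairs together cost at most $400\Lambda^2/M$.

Sum (7) over $j<\nu$ and combine the result with (4) and (5):

$$\mathbf P\{\text{no }A_\alpha\text{ occurs}\}\ge e^{-\Lambda}-\frac{43\Lambda+400\Lambda^2}{M}.$$

Since $\Lambda\le\sqrt M$, the theorem follows. □

## 4 A risk bound with the Šidák correction

We return to data-dependent classifiers. Let

$$\mathrm{Fail}(\lambda)\overset{\text{def}}{=}\big\{\exists\alpha:\ \min\{R(h_\alpha),\tfrac12\}>\overline{\mathrm{Bin}}(K_\alpha,n_\alpha,\lambda w_\alpha)\big\}.$$

This is the event that the LMSS formula, with parameter $\lambda$, issues a false guarantee below $1/2$.

To apply Theorem 2, we condition on all the examples outside a small block. The block must be short enough to miss most compression sets, and long enough for each failure to remain unlikely after the conditioning. Both are possible when the description lengths are much larger than the compression size.

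**Theorem 3** *Let $\lambda>0$, $\varepsilon\in(0,1)$ and $d\ge0$. Suppose that, for every sample, every description $\alpha=(\mathbf i,\sigma)$ of positive weight satisfies*

$$|\mathbf i|\le d\qquad\text{and}\qquad\frac{d+1}{\varepsilon}\le\ln\frac1{\lambda w_\alpha}\le\varepsilon m. \tag{8}$$

*Then, for every distribution and every reconstruction function,*

$$\mathbf P(\mathrm{Fail}(\lambda))\le1-e^{-\lambda}+500\,\lambda\,\varepsilon^{1/26}.$$

*Proof* Put $M=\varepsilon^{-1/13}$ and $L_0=(d+1)/\varepsilon$. The union bound gives $\mathbf P(\mathrm{Fail}(\lambda))\le\lambda$, so we may assume $M\ge10$. We may also assume that some weight can be positive. Then (8) gives $d+1\le\varepsilon^2m$, so $n_\alpha\ge m/2$ for every description of positive weight.

We first reduce the risks to at most $1/2$. Attach to each example an independent uniform variable $U_j\in[0,1]$. Let $\xi_\alpha(Z_j,U_j)$ be the indicator that $h_\alpha$ errs on $Z_j$ and $U_jR(h_\alpha)\le1/2$. Given $Z_{\mathbf i}$, the indicators with $j\notin\mathbf i$ are independent, with mean $r_\alpha=\min\{R(h_\alpha),1/2\}$.

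Let $k_\alpha\ge-1$ be the largest integer with $\mathrm{Bin}(k_\alpha,n_\alpha,r_\alpha)\le\lambda w_\alpha$, and define

$$A_\alpha=\Big\{\sum_{j\notin\mathbf i}\xi_\alpha(Z_j,U_j)\le k_\alpha\Big\},\qquad p_\alpha=\mathbf P(A_\alpha\mid Z_{\mathbf i})\le\lambda w_\alpha.$$

The sum in $A_\alpha$ is at most $K_\alpha$. By (1), $\mathrm{Fail}(\lambda)$ is contained in $\bigcup_\alpha A_\alpha$. Moreover, $\sum_\alpha\mathbf Ew_\alpha\le1$.

Next we choose the block. Let $t=\lceil64M^4m/L_0\rceil$. Since $M^{13}\le L_0\le m$, we have $t\le128M^4m/L_0\le m/2$. A uniformly random set of $t$ positions meets a given set of at most $d$ positions with probability at most $dt/m\le128M^{-9}$. We can therefore fix a set $T$ of $t$ positions with

$$\sum_{\alpha:\ \mathbf i\cap T\ne\emptyset}\mathbf Ew_\alpha\le128M^{-9}.$$

Let $\mathcal G$ be generated by the pairs $(Z_j,U_j)$ with $j\notin T$. For $\alpha$ with $\mathbf i\cap T=\emptyset$, order the $n_\alpha$ test positions so that $T$ comes last. Conditionally on $Z_{\mathbf i}$, use the notation of Sect. 3.1 to define

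$$\tilde p_\alpha=p_\alpha(n_\alpha-t)=\mathbf P(A_\alpha\mid\mathcal G),\qquad \tilde g_\alpha=g_\alpha(n_\alpha-t).$$

We discard descriptions in four rounds. The *cost* of a round is the expected number of descriptions $\alpha$ discarded in it for which $A_\alpha$ occurs.

1. Discard $\alpha$ if $\mathbf i$ meets $T$. The cost is at most $128\lambda M^{-9}$.
2. Discard $\alpha$ if $p_\alpha\le\lambda w_\alpha/M$. The cost is at most $\lambda/M$. The remaining descriptions satisfy $L_0\le\ln(1/p_\alpha)\le\varepsilon m+\ln M\le2\varepsilon m$.
3. Discard $\alpha$ if $\tilde p_\alpha>e^{-M^4}$. Given $Z_{\mathbf i}$, the probability that this happens together with $A_\alpha$ is at most $e^{M^4}\mathbf E[\tilde p_\alpha^2\mid Z_{\mathbf i}]$. By Lemma 2(d), this is at most $2p_\alpha e^{-M^4}$. The cost is at most $2\lambda e^{-M^4}$.
4. Discard $\alpha$ if $\tilde p_\alpha=0$ or $\tilde g_\alpha>M^{-6}$. By Lemma 2(a) and (b), $\mathbf E[\tilde g_\alpha\mid A_\alpha,Z_{\mathbf i}]=g_\alpha(0)\le2\sqrt\varepsilon$. By Markov's inequality, the cost is at most $2\lambda M^6\sqrt\varepsilon=2\lambda/\sqrt M$.

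The four costs sum to at most $5\lambda/\sqrt M$.

Given $\mathcal G$, the retained family and its classifiers are fixed. Its events are lower-tail events for the $t$ i.i.d. pairs in the block, and they satisfy the hypotheses of Theorem 2. Let $\Lambda$ be the sum of the retained $\tilde p_\alpha$, so that $\mathbf E\Lambda\le\lambda$. By Theorem 2 and Jensen's inequality, the probability that no retained event occurs is at least

$$\mathbf Ee^{-\Lambda}-\frac{450\,\mathbf E\Lambda}{\sqrt M}\ge e^{-\lambda}-\frac{450\lambda}{\sqrt M}.$$

Accounting for the discarded events and using $M^{-1/2}=\varepsilon^{1/26}$ completes the proof. □

For fixed $\delta$ and $\varepsilon\to0$, we may thus use $\lambda=\lambda_\delta-o(1)$ and keep confidence $1-\delta$ for all guarantees below $1/2$. Together with Lemma 1, this identifies the worst case.

**Corollary 1** *Fix $\lambda>0$. Let $P_{\mathcal I}$ be uniform on the sets of size $d$, where $1\le d=o(m)$. Let the message prior be a probability distribution, independent of the compression set, whose smallest nonzero mass is $e^{-o(m)}$. Then*

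$$\lim_{m\to\infty}\ \sup_{\mathcal X,D,\mathcal R}\mathbf P(\mathrm{Fail}(\lambda))=1-e^{-\lambda}.$$

*Proof* We have $d\ln(m/d)\le\ln\binom md=o(m)$, so (8) holds with some $\varepsilon\to0$. Theorem 3 gives the upper bound.

For the lower bound, apply Lemma 1 with $k_{d\sigma}=0$ and $b_{d\sigma}=1-(\lambda w_{d\sigma})^{1/(m-d)}$, which lies in $(0,1/2)$ for large $m$. Then $a_{d\sigma}=\lambda w_{d\sigma}$. The weights sum to one, so the product in the lemma is at most $e^{-\lambda}$. □

## 5 The set covering machine attains the worst case

The reconstruction function of Lemma 1 has no structure, and one might hope for a better bound for conjunctions of balls with a large margin. We show that the same limit occurs there.

In the SCM, a ball centered on a negative example outputs $0$ inside and $1$ outside. We use finite metric spaces whose nonzero distances are $1$ and $2$. These embed isometrically in $\mathbb R^v$, for some $v$, with the maximum norm. All radii in $(1,2)$ define the same ball, so the margin is half the diameter. With scale $3$, the radius $3/2$ has a code of zero bits in the scheme of Laviolette et al. (2010, Sect. 4.2).

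**Theorem 4** *Fix $\lambda>0$ and let $1\le d\le m^{1/3}$. For large $m$ there are such a metric space and a distribution for which, with probability at least $1-e^{-\lambda}-o(1)$, some conjunction $h$ of $d$ balls of radius $3/2$, centered on training examples, makes no training error and satisfies*

$$\min\{R(h),\tfrac12\}>\overline{\mathrm{Bin}}\Big(0,\ m-d,\ \lambda\big/\tbinom md\Big).$$

The proof identifies consistent conjunctions with dominating sets in a random graph. Second-moment calculations of this kind appear in Wieland and Godbole (2001) and Glebov et al. (2015).

*Proof* Put $N=\binom md$, $p=\lambda/N=e^{-L}$ and $\ell=\ln(m/d)$, so that $\ell\ge2\ln d$ and $\ell\to\infty$. Let $\rho$ be the right side of the displayed inequality. Then $(1-\rho)^{m-d}=p$, and

$$L=(1+o(1))d\ell=O(m^{1/3}\ln m),\qquad \rho=(1+o(1))L/m.$$

Both $d\rho$ and $m\rho^2$ tend to zero, so $(m-2d)\rho=L-o(1)$.

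Consider a random graph on $m$ vertices in which each edge is independently *absent* with probability $\pi=\rho^{1/d}$. For a set $I$ of $d$ vertices, let $A_I$ be the event that every vertex outside $I$ has a neighbor in $I$. This event is increasing in the edges and has probability $p$. Summing over unordered pairs of distinct sets, we have

$$\mathbf P\{\text{no }A_I\text{ occurs}\}\le(1-p)^N+\sum_{\{I,J\}}\mathrm{Cov}(\mathbf 1_{A_I},\mathbf 1_{A_J}). \tag{9}$$

This is a standard inequality for associated events (see Boutsikas and Koutras 2000). To verify it, order the sets, and let $W$ count the events preceding $A_I$ that occur. Then

$$\mathbf P(\{W=0\}\setminus A_I)=(1-p)\mathbf P\{W=0\}+\mathrm{Cov}(\mathbf 1_{A_I},\mathbf 1_{W>0}).$$

Increasing functions of independent variables have nonnegative covariance (Harris 1960). Since $W-\mathbf 1_{W>0}$ is increasing, the last covariance is at most $\mathrm{Cov}(\mathbf 1_{A_I},W)$. Induction gives (9).

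Now let $|J\setminus I|=a\ge1$ and $x=a/d$. Each vertex outside $I\cup J$ independently has neighbors in both sets with probability $1-2\rho+\rho^{1+x}$. There are at least $m-2d$ such vertices. Hence, uniformly in $I$ and $J$,

$$\mathbf P(A_I\cap A_J)\le(1+o(1))\,p\,e^{-L(1-\rho^x)}.$$

If $x>3/4$, then $L\rho^x=O(L^{7/4}m^{-3/4})=o(1)$. The covariance is then $o(p^2)$, and these pairs contribute $o(1)$ to (9).

For $x\le3/4$ and a given $I$, the number of sets $J$ is at most

$$\binom da\binom ma\le\exp\big(a(\ell+2+2\ln(1/x))\big).$$

Also, $L(1-\rho^x)=(1+o(1))\,a\ell\,(1-\rho^x)/x$, and $(1-\rho^x)/x$ decreases in $x$. There are two cases.

- If $x\le1/4$, the number of sets is at most $e^{a(2\ell+2)}$, while $L(1-\rho^x)\ge(4-o(1))a\ell$.
- If $1/4<x\le3/4$, the number is at most $e^{a(\ell+5)}$, while $L(1-\rho^x)\ge(4/3-o(1))a\ell$.

For large $m$, these pairs contribute at most $2Np\sum_{a\ge1}e^{-a\ell/4}=o(1)$. By (9), some $A_I$ occurs with probability at least $1-e^{-\lambda}-o(1)$. For fixed $m$ this probability is continuous in $\pi$. We may therefore replace $\pi$ by some $\pi'\in(\pi,1)$ at a loss of at most $1/m$.

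Finally, draw a graph on $v$ vertices with absence probability $\pi'$. Put adjacent vertices at distance $1$ and other distinct vertices at distance $2$. Let $D$ be uniform on the vertices, with every label equal to $0$. A conjunction of balls errs exactly on the vertices outside all its balls.

Let $v\to\infty$ with $m$ fixed. With probability tending to one, the sample consists of distinct vertices. Given such a sample, the induced graph has the law studied above, and $A_I$ says that the conjunction centered on $I$ makes no training error. The risk of each of the $N$ conjunctions tends in probability to $(\pi')^d>\rho$, and $\rho<1/2$ for large $m$. Take $v$ large and fix a graph that does at least as well as the average. □

For these classifiers, Corollary 3 of Laviolette et al. (2010) uses the weight $\binom md^{-1}$, multiplied by factors that reserve prior mass for other sizes and code lengths. If the size and the code lengths are fixed in advance, those factors can be dropped. Theorem 4 shows that, for large $m$, the remaining weight cannot be multiplied by any constant larger than $\lambda_\delta/\delta$.

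## 6 Analysis and discussion: the limits of the correction

### 6.1 Very short and very long descriptions

Condition (8) asks that description lengths be large, but small compared with $m$. The correction can fail at either end, even with empty compression sets.

**Proposition 1** *The following hold with empty compression sets and uniform message priors.*

(a) *For every $\lambda\in(0,1)$, there is an example with two messages in which $\mathbf P(\mathrm{Fail}(\lambda))\to\lambda$.*

(b) *For $\lambda=2^{-a}$, with $a\ge0$ a fixed integer, there are examples with $2^{m-a}-1$ messages in which*

$$\liminf_{m\to\infty}\mathbf P(\mathrm{Fail}(\lambda))\ge1-\prod_{j\ge1}(1-\lambda2^{-j})>1-e^{-\lambda}.$$

*Proof* (a) Take fair random labels and the two constant classifiers. Both have risk $1/2$, and their error counts sum to $m$. By (1), their failure events are opposite tails of one binomial variable, each of probability less than $1/2$. They are disjoint. Each has probability tending to $\lambda/2$, because the largest atom of the binomial law tends to zero.

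(b) Let the inputs be uniform on $\mathbb F_2^{m-a}$, with label $0$, and let the classifiers be the nonzero linear forms. Each has risk $1/2$ and satisfies $\lambda w_\alpha>2^{-m}$. By (1), failure occurs whenever one of them vanishes on the sample, that is, whenever the sample does not span the space. This has probability $1-\prod_{j=a+1}^m(1-2^{-j})$. The strict inequality follows from $1-x<e^{-x}$ for $x>0$. □

Thus $\delta$ in (2) cannot be replaced by a larger constant for all priors at once. The gain in Theorem 3 is a property of the intermediate range of description lengths.

### 6.2 Consequences for learning by bound minimization

The remainder in Theorem 3 decreases too slowly to be of numerical use. The role of that theorem is to show that the converse is asymptotically exact.

The converse itself holds at every sample size. At $\delta=0.05$ we have $\lambda_\delta<0.0513$. For a classifier with no training errors, replacing $\delta$ by $\lambda_\delta$ lowers the guarantee by less than $0.026/(m-|\mathbf i|)$.

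A substantially better criterion must therefore change the prior, use more information about the sample, or exploit a property of the learning algorithm, as the bounds for preferent schemes do. Our lower bounds do not exclude such gains. In particular, Theorem 4 concerns bounds that hold for all conjunctions of balls, and says nothing about the particular conjunction returned by a greedy heuristic.

## 7 Conclusion and future work

Up to the choice of prior and the replacement of $\delta$ by $\ln\frac1{1-\delta}$, the LMSS bound is at least as tight as every generic bound in the sense of Sect. 2. For guarantees below $1/2$, that replacement is asymptotically valid under condition (8) with $\varepsilon\to0$. For at most $m^{1/3}$ balls, a set covering machine with a large margin attains the resulting worst case.

Two questions remain open. The first is the true size of the remainder in Theorem 3, whose exponent we have not optimized. The second concerns description lengths close to $cm$ for a constant $c>0$. The excess failure probability over $1-e^{-\lambda}$ vanishes as $c\to0$, and Proposition 1 shows that it can be positive at $c=\ln2$. We do not know whether it is asymptotically zero for all sufficiently small $c$.

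## Appendix A: Proof of Lemma 2

Write $X_j=\xi_1+\dots+\xi_j$ and $q=k/n$. Since $0<p<1$, we have $0\le k<n$ and $r>0$. Let $\mathrm{kl}$ denote the Kullback-Leibler divergence between Bernoulli laws.

(a) An integer mean of a binomial law is also a median (Kaas and Buhrman 1980), so $p'=\mathrm{Bin}(k,n,q)\ge1/2$. As $p<1/2$, it follows that $r>q$, that is, $s>0$. The data processing inequality gives

$$n\,\mathrm{kl}(q\|r)\ge\mathrm{kl}(p'\|p)\ge L/2-\ln2\ge L/4.$$

On the other hand, $\mathrm{kl}(q\|r)\le s^2/(r(1-r))\le2s^2/r$. Hence $ns^2/r\ge L/8$.

By symmetry, $g(0)=r-\mathbf E[X_n\mid A]/n\ge s$. The divergence of $\mathbf P(\cdot\mid A)$ from the product measure $\mathbf P$ equals $L$, and it is at least the sum of the divergences of the marginals. Therefore

$$L\ge n\,\mathrm{kl}(r-g(0)\,\|\,r)\ge n\,g(0)^2/(2r).$$

This gives $g(0)^2\le2rL/n\le\min\{L/n,16s^2\}$.

(b) Given the past, let $P_0\ge P_1$ be the values of $p(j+1)$ for $\xi_{j+1}=0$ and $\xi_{j+1}=1$, and put $\Delta(j)=P_0-P_1$. From $p(j)=(1-r)P_0+rP_1$ we obtain the increment formula and $P_0\le2p(j)$. Bayes' rule gives

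$$g(j)=r-\frac{rP_1}{p(j)}=\frac{r(1-r)\Delta(j)}{p(j)}\ge0.$$

Given $A$ and the past, the remaining variables are exchangeable. Hence $g(j)=r-\mathbf E[\xi_n\mid A,\xi_1,\dots,\xi_j]$, which is a martingale under $\mathbf P(\cdot\mid A)$.

(c) For $\theta\ge0$ we have $\mathbf Ee^{-\theta\xi_1}\le\exp(-r\theta+r\theta^2/2)$. Thus $\exp\big(\theta(jr-X_j)-jr\theta^2/2\big)$ is a nonnegative supermartingale. The maximal inequality with $\theta=64s/r$, followed by (a), gives

$$\mathbf P\{\exists j\le n/128:\ jr-X_j\ge ns/2\}\le e^{-16ns^2/r}\le p^2.$$

On $A$, at most $k-X_j$ errors occur after time $j$. Outside the event just bounded, for $j\le n/128$ with $p(j)>0$, exchangeability therefore gives

$$g(j)\ge r-\frac{k-X_j}{n-j}=\frac{ns+X_j-jr}{n-j}\ge\frac s2 .$$

(d) Let $U=X_n-X_{n-t}$, and let $U'$ be an independent binomial variable with parameters $t$ and $r$. By the symmetry between $U$ and $U'$,

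$$\mathbf E\,p(n-t)^2=\mathbf P\{X_{n-t}+U\le k,\ X_{n-t}+U'\le k\}\le2\,\mathbf P\{X_n\le k,\ U'\le U\}.$$

Given $X_n=x\le k$, the variable $U$ is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $t$ and $x/n$ (Hoeffding 1963, Theorem 4). Hence

$$\mathbf P\{U'\le U\mid X_n=x\}\le\inf_{\theta\ge0}\exp\big(tq(e^\theta-1)+tr(e^{-\theta}-1)\big)=e^{-t(\sqrt r-\sqrt q)^2}.$$

Finally, $(\sqrt r-\sqrt q)^2\ge s^2/(4r)\ge L/(32n)$ by (a). □
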